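# What InstanceNorm Forgets: The Exact Expressiveness of Normalized Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-wise normalization accelerates the training of Graph Neural Networks (GNNs), but it discards a mean and a variance in every channel of every layer. Cai et al. (2021) observed that this erases the degree of a regular graph, and proposed GraphNorm as a remedy. We determine exactly what is lost. First, a GIN with InstanceNorm is as powerful as the Weisfeiler–Leman (WL) test on the centered adjacency matrix, so it forgets only one structural number, the average degree. We list all the graphs that it confuses and give a sharp bound on the extra depth that it needs. Second, the learnable shift of GraphNorm recovers this number, but its scaling causes another loss: without a stabilizer in the denominator, a single network needs $\Omega(n)$ layers to match one WL round on $n$-node graphs. Finally, two isolated nodes repair both losses. With them, a random InstanceNorm network of width one matches WL on all graphs at once, round for round.

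## 1 Introduction

The expressiveness of GNNs without normalization is well understood: a Graph Isomorphism Network (GIN) with $K$ layers can distinguish the same graphs as $K$ rounds of the WL test (Xu et al., 2019; Morris et al., 2019). The networks used in practice, however, are normalized. Cai et al. (2021) showed that InstanceNorm, which standardizes each channel over the nodes of one graph, preconditions the aggregation and speeds up training. They also found that it loses information on regular and complete graphs, and they introduced the learnable shift of GraphNorm for this reason.

These examples do not tell us how far the loss extends. A network of width $d$ and depth $K$ discards $2dK$ statistics, and one might expect the damage to grow with the network. We therefore ask: *Exactly which graphs does a normalized GNN fail to tell apart?*

First, we answer the question for InstanceNorm. Apart from pairs of regular graphs with constant labels, the network sees precisely what WL sees after the edge density is subtracted from every entry of the adjacency matrix (Theorem 3.1). With one-hot degree features, regular graphs are the only failure. With other features, arbitrarily irregular graphs can be confused, and a divisibility condition identifies all such pairs (Theorem 3.2). If the average degrees of two graphs differ by a positive integer $\delta$, the network separates them within $\delta+1$ layers or never, and this bound is attained for every $\delta$ (Theorem 3.3).

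Second, we treat GraphNorm. For each pair that WL separates, some GraphNorm GIN does too (Theorem 4.1). Under the original formula, however, no shallow network does so for all pairs (Proposition 4.1). For fixed aggregations, such as that of GCN, we give the exact power of both normalizations (Theorem 4.2).

Finally, we show that adding two isolated nodes to each graph restores the full power of WL without a learnable shift (Theorem 5.1).

### 1.1 Related Work

The closest results are Propositions 4.1 and 4.2 of Cai et al. (2021), on regular and complete graphs. Eliasof et al. (2024) give examples in which normalization obstructs the computation of node degrees. Scholkemper et al. (2025) show that centering alters the structural eigenvectors of irregular graphs. These works exhibit losses or distortions. To our knowledge, no matching description of what is retained was known.

Geerts et al. (2021) compare degree-aware aggregations with WL. Color refinement for weighted matrices, and its relation to fractional isomorphism, appear in Grohe et al. (2014). The centered adjacency matrix is, up to a factor, the corrected convolution of Wang et al. (2024).

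Our width-one theorem uses the analytic-activation method of Amir et al. (2023) and Bravo et al. (2024), who treat networks without normalization. The isolated nodes are related in spirit to an observation of Karras et al. (2020), who attribute localized spikes in image generators to an attempt to pass scale information through instance normalization.

## 2 Preliminaries

Graphs are nonempty, simple and undirected. Each node has a label from a fixed finite alphabet, and the input $H^{(0)}$ is its one-hot encoding. For a graph $G$ on $n$ nodes, let $A$ be the adjacency matrix and $\bar d$ the average degree. Put

$$J=\mathbf 1\mathbf 1^\top,\qquad N_\alpha=I-\frac{\alpha}{n}J,\qquad N=N_1,\qquad \tilde A=A-\frac{\bar d}{n}J .$$

Primes denote the same objects for a second graph $G'$. A graph is *flat* if it is regular and all its nodes have the same label.

**Normalization.** For a channel $z\in\mathbb R^n$, define

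$$\mathrm{Norm}(z)=\frac{N_\alpha z}{\sqrt{\|N_\alpha z\|^2/n+\epsilon}},\qquad 0/0:=0. \tag{1}$$

InstanceNorm has $\alpha=1$. GraphNorm learns $\alpha$ separately for each channel. The formulas of Cai et al. have $\epsilon=0$, while implementations usually add a stabilizer $\epsilon>0$. We treat both cases.

**Graph Neural Networks.** A normalized GIN has layers

$$H^{(k)}=F^{(k)}\Big(\mathrm{Norm}\big(W^{(k)}H^{(k-1)}(A+t_kI)\big)\Big). \tag{2}$$

Here the rows are channels, $t_k\in\mathbb R$ is the learnable self-weight, and $F^{(k)}$ is an MLP applied to each node. The affine parameters of the normalization are absorbed into $F^{(k)}$. We use the standard fact that an MLP can interpolate any function on a finite set. The output is the sum of the final node vectors.

An architecture *$K$-separates* $G$ and $G'$ if some network with between $1$ and $K$ layers, of any width, gives them different outputs. Graphs of different orders are always separated, so we compare graphs of equal order. Mean readout reduces to this case by taking disjoint copies of each graph, which changes no mean or variance.

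**Color refinement.** For a real symmetric matrix $P$ indexed by the nodes, let $\chi_0(v)$ be the label of $v$, and set

$$\chi_{k+1}(v)=\Big(\chi_k(v),\ \ C\mapsto\sum_{u:\,\chi_k(u)=C}P_{vu}\Big).$$

We write $P\equiv_KP'$ if the multisets of colors $\chi_K$ agree. Thus $A\equiv_KA'$ means that $K$ rounds of WL do not separate the graphs. The partition into color classes stops changing after at most $n-1$ rounds, and is then called *stable*.

## 3 Characterizing the Expressiveness of InstanceNorm

In this section we identify the test that InstanceNorm performs, and then derive which graphs it confuses and how much depth it needs. Throughout Sections 3 and 4.1, $K\ge2$, with $K=1$ also allowed when $\epsilon>0$. The restriction is needed because a single layer with $\epsilon=0$ sees only the standardized degrees of an unlabeled graph.

### 3.1 InstanceNorm as Centering of the Graph

**Theorem 3.1 (InstanceNorm Runs WL on the Centered Graph).** *GIN with InstanceNorm fails to $K$-separate $G$ and $G'$ if and only if $\tilde A\equiv_K\tilde A'$ or both graphs are flat.*

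Appendix A.2 contains the proof. The reason so little is lost is symmetry. The mean removed from an aggregated channel $Af$ is

$$\tfrac1n\mathbf 1^\top Af=\tfrac1n(NA\mathbf 1)^\top f+\bar d\cdot\tfrac1n\mathbf 1^\top f .$$

The centered degrees $NA\mathbf 1$ pass through the shift, so all the discarded means depend on the same unknown $\bar d$. The discarded variances are recovered by varying the self-weight.

**Corollary 3.1 (Only One Structural Number Is Lost).** *GIN with InstanceNorm $K$-separates $G$ and $G'$ exactly when $K$ rounds of WL do, in each of these cases:*

1. *The graphs use the same set of labels and have equally many edges.*
2. *The labels are the node degrees, and the graphs are not both regular.*

The second case is the setting of Proposition 4.1 of Cai et al., so their example is the only failure in that setting.

### 3.2 Confusion Requires a Common Divisor

Let the stable WL classes of $G$ have sizes $n_1,\dots,n_m$, and put $g=\gcd(n_1,\dots,n_m)$. Let $B_{ij}$ be the number of neighbors that a node of class $i$ has in class $j$.

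**Theorem 3.2 (All Confused Graphs).** *Suppose $G$ is not flat. GIN with InstanceNorm fails to separate $G$ and $G'$ at every depth if and only if, for some integer $\ell$, the graph $G'$ has a partition with the same class sizes and labels in which every node of class $i$ has*

$$B'_{ij}=B_{ij}+\ell\,n_j/g \tag{3}$$

*neighbors in class $j$. An integer $\ell$ occurs exactly when, for all $i,j$,*

$$0\le B'_{ij}\le n_j-\mathbb 1[i=j]\quad\text{and}\quad n_iB'_{ii}\text{ is even}.$$

*Each such $\ell$ gives one WL equivalence class, and there are at most $g$ of them.*

The proof is in Appendix A.3. In particular, nothing is lost when $g=1$.

When $\ell\ne0$, the degrees change by $|\ell|n/g\ge m$, and every node of the denser graph has a neighbor in every class. Hence, among graphs of maximum degree at most $\Delta$, a graph with more than $\Delta$ stable classes loses nothing, provided it is not flat. Likewise, two non-flat forests are confused only if WL confuses them.

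On the other hand, failures need not be close to regular. For **any** labeled graph $R$, InstanceNorm confuses two disjoint copies of $R$ with the same two copies joined by all possible edges. Indeed, the join adds $n_j/2$ neighbors in each class $j$, which is (3) with $\ell=g/2$. If $R$ is flat, so are both graphs.

### 3.3 The Shift Delays Separation

Graphs with different average degrees are separated by one round of WL. InstanceNorm must instead find a contradiction to (3), and this can take many layers.

**Theorem 3.3 (Sharp Depth Bound).** *Let $\delta=|\bar d-\bar d'|>0$. If GIN with InstanceNorm separates $G$ and $G'$ at some depth, it does so within $\lceil\delta\rceil+1$ layers. For every integer $\delta\ge1$, some such pair of unlabeled graphs on $8\delta$ nodes needs exactly $\delta+1$ layers.*

We prove this in Appendix A.4.

## 4 The Expressiveness of Graph Normalization

### 4.1 The Learnable Shift Repairs the Mean but Not the Scale

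We first confirm that the learnable shift recovers the missing number.

**Theorem 4.1 (GraphNorm Matches WL on Each Pair).** *GIN with GraphNorm $K$-separates $G$ and $G'$ if and only if $A\not\equiv_KA'$.*

Here the network may depend on the pair. When $\epsilon=0$, this dependence is unavoidable at small depth. For $n$ divisible by $4$ and $0\le r<n/2$, let $G_r$ be the disjoint union of a red and a blue $r$-regular graph, each on $n/2$ nodes. One WL round distinguishes all these graphs.

**Proposition 4.1 (A Single Network Needs Linear Depth).** *Let $\epsilon=0$. A $K$-layer GIN with GraphNorm, of any width, takes at most $2K+1$ values on the graphs $G_r$. Distinguishing them all thus requires $K\ge(n-2)/4$. If every $t_k$ is positive, the network takes only one value.*

Both statements are proved in Appendix A.5.

### 4.2 Fixed Aggregation Loses at Most Two Numbers

Now let each graph come with a fixed symmetric aggregation matrix $Q$. Examples are $A+I$ for GIN-0 and $\hat D^{-1/2}(A+I)\hat D^{-1/2}$ for GCN, where $\hat D$ is the degree matrix of $A+I$. In place of a learnable self-weight, we use a skip connection:

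$$H^{(k)}=F^{(k)}\Big(H^{(k-1)},\ \mathrm{Norm}\big(W^{(k)}H^{(k-1)}Q\big)\Big). \tag{4}$$

**Theorem 4.2 (Normalizing the Features Normalizes the Graph).** *For every $K\ge1$, architecture (4) fails to $K$-separate $G$ and $G'$ if and only if $Q'\equiv_K sQ+cJ$ for some $(s,c)$ allowed by the table.*

| | $\epsilon>0$ | $\epsilon=0$ |
|---|---|---|
| InstanceNorm | $s=1,\ c\in\mathbb R$ | $s>0,\ c\in\mathbb R$ |
| GraphNorm | $s=1,\ c=0$ | $s>0,\ c=0$ |

The consequences depend strongly on the aggregation.

**Corollary 4.1.**

1. *For $\epsilon=0$ and any labeled graph $R$, GIN-0 with GraphNorm confuses $s$ disjoint copies of $R$ with the graph obtained by replacing each node by an $s$-clique and each edge by a complete bipartite graph.*
2. *For GCN aggregation, $\epsilon>0$ and $K\ge n$, InstanceNorm $K$-separates every pair with $Q\not\equiv_KQ'$. The learnable shift therefore adds no separating power.*

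Appendix A.6 gives the proofs.

## 5 Attaining the Bounds with One Channel

We now look for one small network that works on all graphs. Let $h_0(v)$ be the entry of a parameter vector $w$ indexed by the label of $v$. With InstanceNorm, set

$$y_k=\mathrm{Norm}\big((A+t_kI)h_{k-1}\big),\qquad h_k=\tanh(\gamma_ky_k+\beta_k), \tag{5}$$

and output $\mathbf 1^\top h_K$.

To *anchor* a graph, add two isolated nodes with two distinct reserved labels. One anchor already makes $g=1$ in Theorem 3.2. The difference between two anchors also supplies a unit of scale.

**Theorem 5.1 (Two Isolated Nodes Restore WL).** *Fix $K\ge1$. For Lebesgue-almost every choice of parameters in (5), the following hold simultaneously for all $n$ and all pairs of $n$-node graphs.*

1. *If $\epsilon>0$, the outputs agree if and only if $\tilde A\equiv_K\tilde A'$ or both graphs are flat.*
2. *For any fixed $\epsilon\ge0$, the outputs on the anchored graphs agree if and only if $A\equiv_KA'$.*

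The proof is in Appendix A.7. Part 1 fails for $\epsilon=0$, by Proposition 4.1. In that case, on the graphs $G_r$, one anchored InstanceNorm layer with one channel achieves what unanchored GraphNorm needs $\Omega(n)$ layers to do.

## 6 Conclusion and Future Work

We have determined which graphs InstanceNorm and GraphNorm can separate. The structural information removed by all the normalization layers together amounts to an offset and a scale of the aggregation matrix. The learnable shift restores the offset, and two isolated nodes restore both.

Our results concern discrete labels and exact arithmetic. They give no bounds on margins or training speed, and we report no experiments. They do imply that, wherever Corollary 3.1 applies, any benefit of the learnable shift has a cause other than separating power. Natural next steps are quantitative versions of these theorems, continuous features, and nonsymmetric aggregations, for which the shift hides every perturbation of the form $\mathbf 1u^\top$.

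## A Proofs

In the proofs, channels are columns and node vectors are rows. The matrix $X_k\in\{0,1\}^{n\times m_k}$ indicates the $m_k$ color classes of $G$ after $k$ rounds. Replacing $P$ by $sP+cJ$ with $s>0$ leaves these classes unchanged, because $JX_k$ has identical rows.

### A.1 Basic Lemmas

**Lemma A.1 (Alignment).** *For $K\ge1$, we have $P\equiv_KP'$ if and only if $G'$ can be renumbered so that the labels agree and $PX_{K-1}=P'X_{K-1}$.*

*Proof.* If $P\equiv_KP'$, renumber so that $\chi_K=\chi'_K$. The definition of the colors gives both conclusions. Conversely, for $k<K$ the columns of $X_k$ are sums of columns of $X_{K-1}$, so $PX_k=P'X_k$. Induction gives $\chi_k=\chi'_k$ for all $k\le K$. ∎

In particular, adding $cJ$ to both matrices preserves $\equiv_K$.

**Lemma A.2 (Upper Bound).** *If $P\equiv_KP'$, then any network (2) or (4) with at most $K$ layers gives equal outputs when run with $P$ and $P'$ in place of the adjacency or aggregation matrices.*

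*Proof.* Suppose the node vectors after layer $k<K$ are the same function of $\chi_k$ in both graphs. Each aggregated channel is then the same function of $\chi_{k+1}$. The multisets of these colors agree, so the means and denominators in (1) agree. The new node vectors are therefore the same function of $\chi_{k+1}$. Summing over nodes proves the claim. ∎

**Lemma A.3 (What One Layer Reveals).** *Suppose a network, possibly with no layers, produces $X,X'\in\mathbb R^{n\times m}$ on the two graphs. Suppose no additional layer with aggregation matrices $Q,Q'$ and shift $\alpha$ separates them. Then $G'$ can be renumbered so that*

$$N_\alpha Q'X'=s\,N_\alpha QX$$

*for some $s>0$, with $s=1$ if $\epsilon>0$. With a skip connection, the renumbering can also be chosen to give $X'=X$.*

*Proof.* We claim that one renumbering satisfies $\mathrm{Norm}(QXw)=\mathrm{Norm}(Q'X'w)$ for all $w$, and also $X=X'$ if there is a skip connection. Otherwise, for each of the $n!$ renumberings, choose a violating $w$ if there is one, and use all these vectors as channels. The two multisets of inputs to $F$ then differ. An $F$ that indicates one suitable input separates the graphs, a contradiction.

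Put $Y=N_\alpha QX$ and $Y'=N_\alpha Q'X'$. For $\epsilon>0$, the map $z\mapsto z/\sqrt{\|z\|^2/n+\epsilon}$ is injective, so $Y=Y'$.

For $\epsilon=0$, each $Y'w$ is a positive multiple of $Yw$. Thus $Yw\mapsto Y'w$ is a well-defined linear map on the range of $Y$, and every nonzero vector is an eigenvector with positive eigenvalue. Such a map is a positive scalar. If $Y=0$, take $s=1$. ∎

**Lemma A.4 (Symmetry).** *Let $E$ be symmetric and let $X$ indicate a partition. If $NEX=0$, then $EX=cJX$, where $c=\mathbf 1^\top E\mathbf 1/n^2$.*

*Proof.* Write $EX=\mathbf 1u^\top$. Summing the columns shows that $E\mathbf 1$ is constant, so $E\mathbf 1=cn\mathbf 1$. Hence $nu^\top=\mathbf 1^\top EX=cn\,\mathbf 1^\top X$. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.1

Since $NJ=0$, replacing $A$ by $\tilde A$ does not change an InstanceNorm network. By Lemma A.2, $\tilde A\equiv_K\tilde A'$ prevents separation. On a flat graph every normalized channel is zero, so two flat graphs are not separated either. This direction holds for all $K\ge1$.

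Conversely, suppose the graphs are not $K$-separated.

**Labels.** Let $f$ indicate a label. The channel $(A+nI)f$ is at least $n$ where $f=1$ and less than $n$ elsewhere. It therefore normalizes to zero exactly when the label is absent or the graph is flat with that label. One layer can detect whether a normalized channel is zero. So either both graphs are flat, or neither is flat and they use the same labels. Assume the latter.

**Induction hypothesis.** For $k<K$, we maintain a $k$-layer network that outputs $X=X_k$ on $G$ and a partition indicator $X'$ on $G'$. The matrix $X'$ has no zero column, and corresponding classes have the same label. The input provides this for $k=0$.

For every real $t$, Lemma A.3 gives a renumbering and $s_t>0$ such that

$$N(A'+tI)X'=s_t\,N(A+tI)X. \tag{6}$$

We show that, unless $m_k=1$ and $\epsilon=0$, some renumbering gives

$$X'=X_k,\qquad NA'X_k=NAX_k. \tag{7}$$

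If $m_k=1$ and $\epsilon>0$, this is (6).

**Removing the scale.** Let $m_k\ge2$. One renumbering serves in (6) for infinitely many positive integers $t$; fix it. Dividing by $t$ and passing to the limit gives

$$s_t\to s=\frac{\|NX'\|}{\|NX\|},\qquad NX'=sNX.$$

Each column of $NX$ or $NX'$ takes exactly two values, which differ by one, and the larger value marks the class. Thus $s=1$ and $X'=X$. For these $t$, equation (6) becomes

$$NA'X=s_t\,NAX+t(s_t-1)\,NX .$$

If $NAX$ and $NX$ are linearly independent, $s_t$ cannot depend on $t$. It then equals $1$, which proves (7).

Otherwise $NAX=\lambda NX$ for some $\lambda$. Apply (6) with $t=-\lambda$. Its right side vanishes, so its left side vanishes under every numbering. Hence $NA'X=\lambda NX$, and (7) holds again.

**The next layer.** Use the channels $(A+nI)X_k$. A row of this matrix determines, and is determined by, the corresponding rows of $X_k$ and $AX_k$. Normalization preserves equality and inequality of entries within each column. The normalized rows therefore distinguish exactly the classes of $X_{k+1}$.

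The normalized matrices of the two graphs coincide, by (7), or by (6) when $m_k=1$. An MLP can thus output $X_{k+1}$ on both graphs. The labels agree node by node, so the induction continues.

**Conclusion.** A non-flat graph has $m_k\ge2$ for all $k\ge1$. Our assumption on $K$ therefore gives (7) at $k=K-1$. Lemma A.4 with $E=A'-A$ has $c=(\bar d'-\bar d)/n$, and yields $\tilde A'X_{K-1}=\tilde AX_{K-1}$. Lemma A.1 completes the proof of the theorem.

For the corollary, $A\equiv_KA'$ is equivalent to $\tilde A\equiv_K\tilde A'$ together with $\bar d=\bar d'$. In case 1 the average degrees agree, and two flat graphs with the same label and degree are WL-equivalent. In case 2, $\tilde A\equiv_K\tilde A'$ implies equal multisets of labels, hence $\bar d=\bar d'$. ∎

### A.3 Proof of Theorem 3.2

Let $X$ indicate the stable partition of $G$. By Theorem 3.1 and Lemma A.1, the graphs are never separated exactly when, after a renumbering that matches labels,

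$$A'X=AX+cJX,\qquad c=(\bar d'-\bar d)/n .$$

Summing all entries shows that the first equation forces this value of $c$. The condition is therefore that $B'_{ij}=B_{ij}+cn_j$ for some real $c$. All $cn_j$ must be integers. By Bézout's identity, this is equivalent to $c=\ell/g$ with $\ell\in\mathbb Z$.

The stated bounds and parity conditions are necessary for a simple graph. Suppose they hold. Inside class $i$, use a $B'_{ii}$-regular circulant graph. For $i<j$, put $b=B'_{ij}$ and join node $u\in\{0,\dots,n_i-1\}$ of class $i$ to nodes $ub,\dots,ub+b-1$ of class $j$, modulo $n_j$. Equation (3) gives $n_ib=n_jB'_{ji}$, so each node of class $j$ receives $B'_{ji}$ edges.

Graphs with the same $\ell$ are inseparable from $G$, hence from each other, and they have equally many edges. By Corollary 3.1 they are WL-equivalent. Different values of $\ell$ give different edge counts. Finally, $B'_{11}$ lies in $[0,n_1-1]$ and moves in steps of $n_1/g$, so at most $g$ values occur. ∎

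### A.4 Proof of Theorem 3.3

If $\tilde A\equiv_K\tilde A'$, Lemma A.1 gives $(A'-A)X_{K-1}=\pm(\delta/n)JX_{K-1}$. The left side is integral, so every class has at least $n/\delta$ nodes. Thus

$$\tilde A\equiv_K\tilde A'\quad\Longrightarrow\quad m_{K-1}\le\delta. \tag{8}$$

**Upper bound.** Suppose the graphs are not separated with $K=\lceil\delta\rceil+1$ layers. If both are flat, they are never separated. Otherwise Theorem 3.1 and (8) give $m_{K-1}<K$. One of the first $K-1$ rounds therefore fails to refine the partition, so $X_{K-1}$ is stable. The identity in Lemma A.1 then holds at every depth, and the graphs are never separated.

**Construction.** Let $R$ be the disjoint union of paths on $2\delta-1$ and $2\delta+1$ nodes. Let $e(v)$ be the distance from $v$ to the nearer end of its path.

For $k\le\delta-1$, the round-$k$ classes are the level sets of $\min(e,k)$. To see the induction step, let $k\le\delta-2$. A node with $e=k$ has one neighbor in $\{e\ge k\}$, a node with $e>k$ has two, and the other classes do not split.

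After $\delta-1$ rounds there are thus $\delta$ classes, each with four nodes. The next round splits the last class, because the middle node of the shorter path is its only member with no neighbor in that class. So $m_\delta>\delta$.

Let $G$ consist of two copies of $R$. Partition $R$ into four sets, each containing one node from each of the $\delta$ classes. Form $G'$ from $G$ by adding all edges between each set and its counterpart in the other copy. Every node gains one neighbor per class, so $\bar d'-\bar d=\delta$ and

$$(A'-A)X_{\delta-1}=\tfrac18JX_{\delta-1}.$$

Hence $\tilde A\equiv_\delta\tilde A'$, and $\delta$ layers do not suffice. By (8), $\tilde A\not\equiv_{\delta+1}\tilde A'$. Since $G$ is not flat, $\delta+1$ layers suffice. ∎

### A.5 Proofs of Theorem 4.1 and Proposition 4.1

Lemma A.2 shows that $A\equiv_KA'$ prevents separation. Suppose $A\not\equiv_KA'$.

- If $\bar d\ne\bar d'$, use the input channel $\mathbf 1$ with $t_1=-\bar d$ and $\alpha=0$. The normalized channel has sum zero on $G$ and nonzero sum on $G'$.
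- If a label occurs in only one graph, use its indicator with $t_1=1$ and $\alpha=0$. The normalized channel vanishes on exactly one graph.
- Otherwise, take all shifts equal to $1$ and apply Corollary 3.1.

This proves the theorem.

On $G_r$, every hidden channel $f$ is constant on the red nodes and on the blue nodes. Hence $(A+t_kI)f=(r+t_k)f$. For $\epsilon=0$, normalization is invariant under positive scaling. By induction, the output depends on $r$ only through the signs of $r+t_1,\dots,r+t_K$. There are at most $2K+1$ such sign patterns, and only one if all $t_k>0$. ∎

### A.6 Proofs of Theorem 4.2 and Corollary 4.1

Every replacement $Q\mapsto sQ+cJ$ allowed by the table leaves the normalized channels unchanged. Lemma A.2 gives one direction.

Conversely, suppose the graphs are not $K$-separated. Use $\alpha=1$ for InstanceNorm and $\alpha=0$ for GraphNorm. The skip connection can count labels, so we may number the graphs to have the same input $X_0$.

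Suppose a $k$-layer network, with $k<K$, outputs $X_k$ on both graphs. Lemma A.3 gives a renumbering that preserves $X_k$, and hence the labels, such that

$$N_\alpha(Q'-sQ)X_k=0,$$

with $s=1$ if $\epsilon>0$. The matrices $(X_k,\mathrm{Norm}(QX_k))$ and $(X_k,\mathrm{Norm}(Q'X_k))$ coincide, and their rows distinguish exactly the classes of $X_{k+1}$. The next layer can therefore output $X_{k+1}$ on both graphs.

At $k=K-1$, we obtain $Q'X_k=sQX_k$ if $\alpha=0$. If $\alpha=1$, Lemma A.4 gives $Q'X_k=(sQ+cJ)X_k$. Lemma A.1 proves the theorem.

For part 1 of the corollary, the matrices are $Q=(A_R+I)\otimes I_s$ and $Q'=(A_R+I)\otimes J_s$. Copies of a node have the same color, so $Q'X_k=sQX_k$ for every $k$.

For part 2, failure to separate gives $Q'X=(Q+cJ)X$, where $X$ is stable. By symmetry, assume $c\ge0$. A GCN matrix has largest eigenvalue $1$, with positive eigenvector $\hat D^{1/2}\mathbf 1$. Let $x$ be the orthogonal projection of $\mathbf 1$ onto this eigenspace of $Q$, so that $\mathbf 1^\top x>0$.

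The vector $x$ is a polynomial in $Q$ applied to $\mathbf 1$. It therefore lies in the column space of $X$, which is $Q$-invariant. Consequently,

$$\|x\|^2\ge x^\top Q'x=\|x\|^2+c(\mathbf 1^\top x)^2 ,$$

which forces $c=0$. ∎

### A.7 Proof of Theorem 5.1

We use two facts.

**Lemma A.5 (Mityagin, 2020).** *A real analytic function on a connected open subset of $\mathbb R^p$ is either identically zero or nonzero almost everywhere.*

**Lemma A.6.** *For distinct reals $x_1,\dots,x_m$, the vectors $(\tanh(\gamma x_i+\beta))_{i\le m}$ span $\mathbb R^m$ as $(\gamma,\beta)$ ranges over any nonempty open set.*

*Proof.* A relation $\sum_ia_i\tanh(\gamma x_i+\beta)=0$ extends analytically to all $(\gamma,\beta)$. Its $j$-th derivative in $\gamma$ at zero is $\tanh^{(j)}(\beta)\sum_ia_ix_i^j$. No derivative of $\tanh$ vanishes identically, so all these sums are zero. The Vandermonde determinant gives $a=0$. ∎

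The "if" directions of the theorem follow as in Appendix A.2, since anchors do not change the WL colors of the other nodes. From now on, in part 2, all matrices refer to the anchored graphs.

Remove the null set of parameters where two entries of $w$ coincide or some $t_k$ or $\gamma_k$ vanishes. Let $\Omega$ be one of the finitely many connected components that remain. It is a product of an open cone for $w$, half-lines for the $t_k$ and $\gamma_k$, and lines for the $\beta_k$.

All hidden values are analytic on $\Omega$. This is immediate for $\epsilon>0$. For $\epsilon=0$, the two anchors have different values at every stage, so no variance vanishes.

There are countably many pairs of graphs. By Lemma A.5, it suffices to fix a pair whose outputs agree on all of $\Omega$, and to prove the stated equivalence for that pair.

**Aligning the last layer.** Vary $(\gamma_K,\beta_K)$. By Lemma A.6, $y_K$ and $y'_K$ have the same multiset of entries for every parameter value. One of the finitely many renumberings makes them equal on a set of positive measure, and hence on all of $\Omega$. Fix this renumbering.

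**Descending when $\epsilon>0$.** Suppose $y_k=y'_k$ on $\Omega$. The scaling in (1) is injective, so $N(A+t_kI)h_{k-1}=N(A'+t_kI)h'_{k-1}$. Varying $t_k$ gives

$$Nh_{k-1}=Nh'_{k-1},\qquad NAh_{k-1}=NA'h'_{k-1}. \tag{9}$$

For $k\ge2$, set $\beta_{k-1}=0$, divide the first identity by $\gamma_{k-1}$, and let $\gamma_{k-1}\to0$. Since $y_{k-1}$ and $y'_{k-1}$ are centered, this gives $y_{k-1}=y'_{k-1}$.

For $k=1$, equation (9) is linear in $w$, so it holds for the indicator of each label. A nonconstant $0/1$ vector is determined by its centered version. Hence the labels agree node by node, unless the graphs are constantly labeled with two different labels. In that case the second identity gives $NA\mathbf 1=NA'\mathbf 1=0$, so both graphs are flat and we are done.

**Descending when $\epsilon=0$.** The graphs are now anchored. Suppose $y_k=y'_k$ on $\Omega$. Letting $|t_k|\to\infty$ gives $\mathrm{Norm}(h_{k-1})=\mathrm{Norm}(h'_{k-1})$. For $k\ge2$, the same limit in $\gamma_{k-1}$ as above gives $y_{k-1}=y'_{k-1}$, because these vectors are already standardized.

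For $k=1$, the vectors $h_0$ and $h'_0$ differ by an increasing affine map, so they have the same level sets. Any node belongs to a triple of nodes with distinct labels $i,j,l$ in $G$, where $l$ is its own label. Let $i',j',l'$ be the labels of the same nodes in $G'$. Then

$$\frac{w_i-w_l}{w_j-w_l}=\frac{w_{i'}-w_{l'}}{w_{j'}-w_{l'}}$$

on an open set, and hence as rational functions. Comparing zeros and poles gives $\{i,l\}=\{i',l'\}$ and $\{j,l\}=\{j',l'\}$. Thus $l=l'$, and the labels agree node by node.

We now have $h:=h_{K-1}=h'_{K-1}$ and $N(A'+t_KI)h=sN(A+t_KI)h$ for some $s>0$. The difference between the two anchor coordinates is the same nonzero number in $(A+t_KI)h$ and in $(A'+t_KI)h$. Hence $s=1$.

In both cases, we have shown that the labels agree and

$$N(A'-A)h_{K-1}=0\quad\text{on }\Omega. \tag{10}$$

**Spanning the color classes.** We claim that, as the parameters range over $\Omega$, the span of the vectors $h_k$ contains the columns of $X_k$. This is clear for $k=0$.

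Assume the claim for $k-1$, and let $u,v$ have different round-$k$ colors. Their rows differ in $X_{k-1}$ or in $AX_{k-1}$. So the difference between the $u$ and $v$ entries of $(A+t_kI)h_{k-1}$ is not identically zero. By Lemma A.5, one parameter choice gives $y_k(u)\ne y_k(v)$ for all such pairs. Varying $(\gamma_k,\beta_k)$ and applying Lemma A.6 proves the claim.

Equation (10) now gives $N(A'-A)X_{K-1}=0$. By Lemma A.4,

$$(A'-A)X_{K-1}=cJX_{K-1},$$

and Lemma A.1 gives $\tilde A\equiv_K\tilde A'$. This proves part 1. For anchored graphs, the row of an anchor on the left side is zero, so $c=0$ and $A\equiv_KA'$. Deleting the anchors proves part 2. ∎
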